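# Minimax Posteriors for Deconditional Kernel Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Deconditioning recovers a latent function from noisy values of its conditional mean, when the conditional distribution is known only through samples. Hsu and Ramos identified the deconditional mean embedding as the posterior mean of a *task transformed Gaussian process* whose first stage is replaced by a point estimate. Their theorem and its successors leave open how far such posteriors are from the true one. We measure this distance by expected Kullback–Leibler divergence, and bound it for the full process by a computable log determinant, for all kernels, designs and sample sizes. For unrestricted features, this bound is *exactly* the minimax value over all procedures, and the plug-in posterior in current use is strictly worse. For standard kernels we find the minimax value with its sharp asymptotic constant, and hence the number of samples needed to recover the true posterior. We apply these results to hyperparameter learning and simulation design.

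## 1 Introduction

Many experiments reveal a function $f$ only through its conditional mean $g(y)=\mathbb E[f(X)\mid Y=y]$. The analyst holds a *task* dataset of $m$ noisy values of $g$ and a separate *transformation* dataset of $n$ pairs $(x_i,y_i)$. If the conditional distribution were known, a Gaussian process (GP) prior on $f$ would give a closed form posterior. Since it is not known, that posterior must itself be estimated.

The main theorem of Hsu and Ramos (2019) supplies a candidate, the task transformed Gaussian process (TTGP). They join two GPs by positing that certain unobserved targets agree, and derive the resulting transformation, noise covariance and marginal likelihood. After a maximum a posteriori (MAP) approximation, the posterior mean is the deconditional mean embedding (DME) estimator. Chau et al. (2021a) later derived the exact posterior for a known conditional distribution. Substituting an empirical embedding into it returns the same MAP approximation, and subsequent work uses this plug-in form (Zhang et al., 2026). None of these results bounds the distance to the exact posterior, or says whether another procedure could come closer.

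Our first contribution replaces the posited link by a guarantee under the actual sampling model. Once its two noise parameters are decoupled, the TTGP is within $\Gamma=\frac12\log\det(\Sigma_0/\sigma^2)$ of both the true posterior and the true marginal likelihood, where $\Sigma_0$ is its noise covariance. No identifiability, source or link condition is required. For unrestricted features, no procedure has a better guarantee for the posterior, at any finite $n$ and $m$. The TTGP is the only transformed GP that attains it.

Our second contribution treats fixed kernels. For Gaussian or Matérn priors on $f$ and a Matérn kernel on $Y$, the TTGP attains the sharp minimax constant for every relative growth of $n$ and $m$. The plug-in posterior loses a polynomial factor when $m/n$ is large. We also determine when the true posterior can be recovered at all, which turns out to require $n$ to grow faster than a power of $m$ greater than one. The appendices contain the proofs.

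## 2 Deconditional Gaussian Processes

We first review the objects to be compared. Let $k$ and $\ell$ be measurable kernels on $\mathcal X$ and $\mathcal Y$, with separable reproducing kernel Hilbert spaces $\mathcal H_k,\mathcal H_\ell$ and features $\phi(x)=k(x,\cdot)$, $\psi(y)=\ell(y,\cdot)$. A conditional distribution $P=\mathbb P_{X|Y}$ with $\mathbb E[k(X,X)\mid Y=y]<\infty$ determines
$$\mu_y=\mathbb E[\phi(X)\mid Y=y],\qquad q(y,y')=\langle\mu_y,\mu_{y'}\rangle_k,\qquad v(y)=\mathbb E\big[\|\phi(X)-\mu_y\|_k^2\mid Y=y\big].$$

We identify $f\sim\mathcal{GP}(0,k)$ with its independent standard normal coefficients $w_r$ in an orthonormal basis $(e_r)$ of $\mathcal H_k$, and write $\langle f,h\rangle=\sum_rw_r\langle e_r,h\rangle_k$. Then $f(x)=\langle f,\phi(x)\rangle$ and $g(y)=\langle f,\mu_y\rangle$.

**Definition 2.1 (Sampling Model).** Given designs $\mathbf y=(y_i)_{i\le n}$ and $\tilde{\mathbf y}=(\tilde y_j)_{j\le m}$, and a known $\sigma>0$, we observe
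$$x_i\sim P(\cdot\mid y_i),\qquad \tilde z_j=g(\tilde y_j)+\sigma\xi_j,\qquad \xi_j\sim\mathcal N(0,1),$$
where $f$, the $x_i$ and the $\xi_j$ are independent. The *true posterior* $\Pi_P$ is the conditional law of $f$ given the observations.

This is the deconditional posterior of Chau et al. (2021a). It depends on the unknown $P$.

Let $\Psi$ and $\tilde\Psi$ have columns $\psi(y_i)$ and $\psi(\tilde y_j)$. Put $L=\Psi^\top\Psi$, $\tilde L=\Psi^\top\tilde\Psi$ and $\tilde{\tilde L}=\tilde\Psi^\top\tilde\Psi$, and let $Q,\tilde Q,\tilde{\tilde Q}$ be the corresponding Gram matrices of $q$. Write $K=(k(x_i,x_{i'}))$ and $\mathbf f=(f(x_i))$.

**Definition 2.2 (Transformed Gaussian Process).** Let $M\in\mathbb R^{n\times m}$ and $\Sigma\succ0$ depend only on the designs. Then $\Pi_{M,\Sigma}$ is the posterior of $f$ under the likelihood $\mathcal N(\tilde{\mathbf z};M^\top\mathbf f,\Sigma)$. Its marginal likelihood is $\mathcal N(\tilde{\mathbf z};0,M^\top KM+\Sigma)$.

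**Definition 2.3 (TTGP and Plug-in Posteriors).** For $\tau>0$ let
$$A=(L+\tau^2I)^{-1}\tilde L,\qquad S=\tilde{\tilde L}-\tilde L^\top(L+\tau^2I)^{-1}\tilde L,\qquad \Sigma_0=\sigma^2I+S.$$
The TTGP posterior is $\Pi_{\rm TT}=\Pi_{A,\Sigma_0}$. The plug-in posterior is $\Pi_{\rm plug}=\Pi_{A,\sigma^2I}$.

The theorem of Hsu and Ramos states that their model has posterior $\Pi_{\rm TT}$ with $\tau=\sigma$, that its MAP approximation is $\Pi_{\rm plug}$, and that the mean of the latter is the DME estimator. Their parametric model is the case of linear kernels. For general $\tau$, the mean of $\Pi_{\rm plug}$ is the DME estimator with regularizers $\lambda=\tau^2/n$ and $\epsilon=\sigma^2/m$.

## 3 Posterior Regret

We now state the problem that these posteriors are meant to solve.

**Definition 3.1 (Posterior Recovery Problem Statement).** A *procedure* $\hat\Pi$ is any measurable map from $(\mathbf x,\mathbf y,\tilde{\mathbf y},\tilde{\mathbf z})$ to probability distributions for $f$. Its *regret*, and the *minimax regret* of a class $\mathcal P$, are
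$$R(\hat\Pi,P)=\mathbb E\,\mathrm{KL}(\Pi_P\,\|\,\hat\Pi),\qquad R^\star(\mathcal P)=\inf_{\hat\Pi}\sup_{P\in\mathcal P}R(\hat\Pi,P).$$

Procedures need not be Gaussian or tractable, and may tune their hyperparameters from the data.

**Definition 3.2 (Conditional Mean Class).** The class $\mathcal P(\ell,\tau)$ consists of all $P$ with $v\le\tau^2$ and $q\preceq\ell$, meaning that $\ell-q$ is a positive semidefinite kernel.

The condition $q\preceq\ell$ says that $\mu_y=C_{X|Y}\psi(y)$ for a conditional mean operator of norm at most one. The DME framework already assumes that this operator exists, and its norm can be absorbed by scaling $\ell$. The condition on $v$ is automatic if $k(x,x)\le\tau^2$.

For a transformed GP, the error in the marginal likelihood is
$$R_{\rm ev}(\Pi_{M,\Sigma},P)=\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\tilde{\tilde Q}+\sigma^2I)\,\|\,\mathcal N(0,M^\top KM+\Sigma)\big).$$
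The sum of the two errors depends on $P$ only through $q$ and $v$.

**Lemma 3.1.** *Let $E_M(q,v)=\tilde{\tilde Q}-M^\top\tilde Q-\tilde Q^\top M+M^\top\big(Q+\operatorname{diag}(v(y_i))\big)M$. Then*
$$(R+R_{\rm ev})(\Pi_{M,\Sigma},P)=J(M,\Sigma;q,v):=\tfrac12\Big[\log\det(\Sigma/\sigma^2)-m+\operatorname{tr}\Sigma^{-1}\big(\sigma^2I+E_M(q,v)\big)\Big].$$
*The function $J$ is affine and nondecreasing in $(q,v)$.*

Regret controls the summaries that are reported in practice.

**Lemma 3.2.** *If $\mathcal C$ is a data dependent set with $\hat\Pi(\mathcal C)=\beta$, then $|\Pr(f\in\mathcal C)-\beta|\le\sqrt{R(\hat\Pi,P)/2}$. If $\hat\Pi$ is Gaussian with mean $\hat f$ and pointwise variance $\hat s^2$, and $f_P$ is the mean of $\Pi_P$, then*
$$\mathbb E\sup_{x:\,\hat s(x)>0}\frac{(\hat f(x)-f_P(x))^2}{\hat s(x)^2}\le2R(\hat\Pi,P).$$

## 4 Minimax Task Transformed Gaussian Processes

Define
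$$\Gamma=\Gamma(\ell,\tau)=\tfrac12\log\det(I+\sigma^{-2}S),$$
which can be computed from the designs alone. We say that features are *unrestricted* if $\mathcal X$ is an infinite dimensional separable Hilbert space and $k$ is its inner product. Every other kernel embeds into this case through $x\mapsto\phi(x)$.

**Theorem 4.1 (Minimax TTGP).** *Fix any designs, any kernel $\ell$, and any $\sigma,\tau>0$.*

**(1)** *For every $k$ and every $P\in\mathcal P(\ell,\tau)$,*
$$(R+R_{\rm ev})(\Pi_{\rm TT},P)\le\Gamma,\qquad (R+R_{\rm ev})(\Pi_{\rm plug},P)\le\frac{\operatorname{tr}S}{2\sigma^2}.$$

**(2)** *For unrestricted features,*
$$R^\star(\mathcal P(\ell,\tau))=\sup_{P\in\mathcal P(\ell,\tau)}R(\Pi_{\rm TT},P)=\Gamma.$$

**(3)** *For unrestricted features, every minimax transformed GP has posterior $\Pi_{\rm TT}$. Unless $AS=0$, no $\Pi_{M,\sigma^2I}$ is minimax, whatever the choice of $M$.*

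**(4)** *Let $\mathcal L$ be a convex set of kernels on which $\Gamma(\cdot,\tau)$ is maximized at $\ell^\star$. For every $k$, the TTGP built from $\ell^\star$ has regret at most $\Gamma(\ell^\star,\tau)$ on $\bigcup_{\ell'\in\mathcal L}\mathcal P(\ell',\tau)$. For unrestricted features it is exactly minimax on this union.*

**(5)** *Let $k$ be the linear kernel on $\mathbb R^D$. Give $P$ the prior under which the coordinates of $y\mapsto\mu_y$ are independent $\mathcal{GP}(0,\ell/D)$ and $P(\cdot\mid y)=\mathcal N(\mu_y,\tau^2I/D)$. In this hierarchical model, the exact posterior $\Pi_D$ of $f$, with $P$ integrated out, satisfies $\mathbb E\,\mathrm{KL}(\Pi_D\|\Pi_{\rm TT})\le m/D$.*

Parts (2) and (3) derive the posterior of Hsu and Ramos from a decision problem. They also refine the interpretation of the first regularizer: $n\lambda=\tau^2$ bounds the conditional variance of the features, and need not equal the observation noise. Part (4) covers other smoothness assumptions, such as a Hilbert–Schmidt bound on $C_{X|Y}$. Part (5) exhibits the TTGP as the wide limit of a model that is Bayesian in both stages.

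The identification of the DME estimator $\bar f$ as a posterior mean now has an error bar. By part (1) and Lemma 3.2, if $k(x,x)\le1$ then
$$\mathbb E\|\bar f-f_P\|_\infty^2\le\sigma^{-2}\operatorname{tr}S.$$

The MAP approximation can nevertheless be costly. Suppose that features are unrestricted, all design points coincide, and $\ell(y,y)=\tau=\sigma=1$. Then
$$\Gamma=\tfrac12\log\Big(1+\frac m{n+1}\Big),\qquad \sup_{P\in\mathcal P(\ell,1)}R(\Pi_{\rm plug},P)\ge\frac{e^{2\Gamma}-1}{2}-\frac1{4n^2}.\tag{4.1}$$

## 5 Sample Complexity of Bayesian Deconditioning

A particular kernel $k$ restricts the features, so it could conceivably admit a better procedure. We show that for the usual kernels it does not, to first order.

Throughout this section $\mathcal Y=[0,1]^d$ and $\ell$ is the Matérn kernel
$$\ell(y,y')=\int_{\mathbb R^d}c_\ell\,(\omega_0^2+|\omega|^2)^{-s}e^{2\pi\mathrm i\,\omega\cdot(y-y')}\,d\omega,\qquad c_\ell,\omega_0>0,\quad s>d/2.$$
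The designs are independent iid samples from continuous, strictly positive densities $p$ and $\tilde p$, and regret is averaged over them. Limits are taken as $n\to\infty$ along an arbitrary sequence $m=m_n\ge1$. With $V_d$ the volume of the unit ball, put
$$\alpha=\frac d{2s},\qquad \kappa=\frac{\pi V_d\,c_\ell^\alpha}{2\sin\pi\alpha},\qquad \Lambda=\kappa\int_{\mathcal Y}\Big[\big(np+\sigma^{-2}m\tilde p\big)^\alpha-(np)^\alpha\Big]dy.$$

**Theorem 5.1 (Sharp Minimax Regret).** *Let $k$ be a continuous translation invariant kernel on a Euclidean space, vanishing at infinity, with $k(x,x)=1$. Take $\tau=1$, so that $\mathcal P:=\mathcal P(\ell,1)=\{P:\|C_{X|Y}\|\le1\}$.*

**(1)** $R^\star(\mathcal P)\sim\sup_{P\in\mathcal P}R(\Pi_{\rm TT},P)\sim\Lambda\asymp m(n+m)^{\alpha-1}$.

**(2)** $\sup_{P\in\mathcal P}R(\Pi_{\rm plug},P)\asymp mn^{\alpha-1}$. *The same holds if the plug-in posterior uses any other fixed value of $n\lambda$.*

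The plug-in posterior therefore loses a factor of order $(1+m/n)^{1-\alpha}$. Uniformly vanishing regret is possible if and only if $m=o(n^{1-\alpha})$.

The lower bound above uses distributions that spread $X$ widely. Under a Hilbert–Schmidt assumption the threshold changes, and it then holds on any domain $\mathcal X$, even one with two points.

**Theorem 5.2 (Hilbert–Schmidt Threshold).** *Let $k$ be any nonconstant kernel with $k(x,x)=1$. Let $\mathcal P_{\rm HS}=\{P:\|C_{X|Y}\|_{\rm HS}\le r_0\}$, where $r_0>\|1\|_\ell$. Then*
$$\min\{1,R^\star(\mathcal P_{\rm HS})\}\asymp\min\{1,\,mn^{-1/(1+\alpha)}\}.$$
*The upper bound is attained by the TTGP with kernel $n^{-\alpha/(1+\alpha)}\ell$ and $\tau=1$.*

In this class, uniformly vanishing regret is possible if and only if $n/m^{1+\alpha}\to\infty$. Datasets of comparable size suffice in neither class.

## 6 Related Work

The closest results are those of Hsu and Ramos (2019) and Chau et al. (2021a). The latter also bound a reconstruction risk for the empirical deconditional operator when $\mathcal H_\ell$ is finite dimensional. Zhang et al. (2026) apply the plug-in formulas to paired instrumental and proximal data. They examine first stage uncertainty with a heuristic bootstrap and leave a GP first stage outside their scope. Chau et al. (2021b) place a GP prior on a conditional mean embedding for a forward integration problem, and the prior in Theorem 4.1(5) is of this kind.

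The DME estimator coincides with kernel instrumental variable regression (Singh et al., 2019). Its estimation rates are studied by Meunier et al. (2024) and Baquet and Van Bever (2026). Lob et al. (2025) give bootstrap bands for kernel instrumental regression, and Wang et al. (2021) prove contraction for a related quasi-posterior. These works concern a fixed true function. Our target is the whole Bayesian posterior, so the two kinds of guarantee are complementary.

Inflating a noise covariance to absorb model error is the approximation error method of Kaipio and Somersalo (2005). Schneider and Helin (2026) optimize such a Gaussian correction in forward KL divergence. Cvetković et al. (2023) and Chen and Biros (2026) bound the KL divergence between exact and approximate posteriors. The chain rule behind Lemma 3.1 is standard; see Cui and Zahm (2021). To our knowledge, a matching lower bound over all procedures has not been obtained for an operator learned from samples.

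The advantage of Bayes predictive densities over plug-in densities goes back to Aitchison (1975). Seeger et al. (2008) give log determinant regret bounds for GP prediction, and Xu and Liang (2010) find sharp minimax predictive risks in regression. Predictive lower bounds do not transfer directly to posteriors, because the error may fall entirely on the marginal likelihood. Our least favorable priors rule this out by making $\mu_y$ uncertain while keeping $q$ almost deterministic. The saddle point argument for Theorem 4.1(4) follows Grünwald and Dawid (2004). Nearly Gaussian priors on local bases, used for Theorem 5.1, come from Pinsker (1980) and Golubev and Nussbaum (1990).

## 7 Applications

### 7.1 Hyperparameter Learning

Hsu and Ramos propose learning hyperparameters from the TTGP marginal likelihood. Averaging with these likelihoods has a guarantee.

**Corollary 7.1.** *Take countably many pairs $(\ell_b,\tau_b)$ with prior probabilities $\pi_b>0$. Let $\bar\Pi$ average their TTGP posteriors, with weights proportional to $\pi_b$ times the marginal likelihood. For fixed designs and every $P$,*
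$$R(\bar\Pi,P)\le\inf\big\{\Gamma(\ell_b,\tau_b)+\log(1/\pi_b):P\in\mathcal P(\ell_b,\tau_b)\big\}.$$

In the setting of Theorem 5.1, this single procedure attains the sharp constant for every listed Matérn kernel with $\tau_b=1$ and $\Lambda\to\infty$.

### 7.2 Simulation Design

When the transformation data come from a simulator, the analyst chooses $p$.

**Corollary 7.2.** *In Theorem 5.1 with $m=o(n)$, the leading term of the minimax regret is minimized by $p\propto\tilde p^{1/(2-\alpha)}$, where it equals*
$$\alpha\kappa\,\sigma^{-2}\,mn^{\alpha-1}\Big(\int\tilde p^{1/(2-\alpha)}\Big)^{2-\alpha}.$$

Simulations should therefore be spread more evenly than the task inputs.

## 8 Conclusion

The transformation and noise covariance of the TTGP solve a minimax problem for the true deconditional posterior. The solution is exact for unrestricted features and asymptotically sharp for standard kernels. The covariance term removed by the MAP approximation is necessary for this optimality.

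Our guarantees average over the prior on $f$, and assume separate datasets and Gaussian observation noise. Paired data, and the sharp constant for a fixed kernel on a compact $\mathcal X$, are not treated here.

## References

- Aitchison, J. (1975). Goodness of prediction fit. *Biometrika* 62.
- Baquet, G. and Van Bever, G. (2026). Nonparametric instrumental kernel regression: the well- and misspecified setting under general link conditions. arXiv:2611.21391.
- Chau, S. L., Bouabid, S. and Sejdinovic, D. (2021a). Deconditional downscaling with Gaussian processes. *NeurIPS*.
- Chau, S. L., Ton, J.-F., González, J., Teh, Y. W. and Sejdinovic, D. (2021b). BayesIMP: uncertainty quantification for causal data fusion. *NeurIPS*.
- Chen, Y. and Biros, G. (2026). Latent-IMH: efficient Bayesian inference for inverse problems with approximate operators. arXiv:2601.20888.
- Cui, T. and Zahm, O. (2021). Data-free likelihood-informed dimension reduction of Bayesian inverse problems. *Inverse Problems* 37.
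- Cvetković, N., Lie, H. C., Bansal, H. and Veroy, K. (2023). Choosing observation operators to mitigate model error in Bayesian inverse problems. arXiv:2301.04863.
- Efroimovich, S. Y. (1979). Information contained in a sequence of observations. *Probl. Inf. Transm.* 15.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Golubev, G. K. and Nussbaum, M. (1990). A risk bound in Sobolev class regression. *Ann. Statist.* 18.
- Grünwald, P. D. and Dawid, A. P. (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Ann. Statist.* 32.
- Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.
- Hansen, F. (1980). An operator inequality. *Math. Ann.* 246.
- Hsu, K. and Ramos, F. (2019). Bayesian deconditional kernel mean embeddings. *ICML*.
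- Kaipio, J. and Somersalo, E. (2005). *Statistical and Computational Inverse Problems*. Springer.
- Lob, M., Singh, R. and Vijaykumar, S. (2025). Uniform inference for kernel instrumental variable regression. arXiv:2511.21603.
- Meunier, D., Li, Z., Christensen, T. and Gretton, A. (2024). Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.
- Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.
- Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.
- Schneider, F. and Helin, T. (2026). Optimal approximation error approach in Bayesian inverse problems. arXiv:2610.38434.
- Seeger, M. W., Kakade, S. M. and Foster, D. P. (2008). Information consistency of nonparametric Gaussian process methods. *IEEE Trans. Inf. Theory* 54.
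- Singh, R., Sahani, M. and Gretton, A. (2019). Kernel instrumental variable regression. *NeurIPS*.
- Stein, E. M. and Weiss, G. (1958). Interpolation of operators with change of measures. *Trans. Amer. Math. Soc.* 87.
- Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- Wang, Z., Zhou, Y., Ren, T. and Zhu, J. (2021). Quasi-Bayesian dual instrumental variable regression. arXiv:2106.08750.
- Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.* 109.
- Xu, X. and Liang, F. (2010). Asymptotic minimax risk of predictive density estimation for non-parametric regression. *Bernoulli* 16.
- Zhang, Y., Muandet, K., Sejdinovic, D., Fong, E. and Chau, S. L. (2026). Instrumental and proximal causal inference with Gaussian processes. *UAI*; arXiv:2603.02159.

## A Supporting Proofs for Section 3

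**Proof of Lemma 3.1.** Given $\mathbf x$, the sampling model and the transformed GP define two laws for $(f,\tilde{\mathbf z})$ with the same marginal for $f$. Expand their KL divergence by the chain rule in both orders, and average over $\mathbf x$. This gives
$$R+R_{\rm ev}=\mathbb E\,\mathrm{KL}\big(\mathcal N(g(\tilde{\mathbf y}),\sigma^2I)\,\|\,\mathcal N(M^\top\mathbf f,\Sigma)\big).\tag{A.1}$$
The $j$-th entry of $g(\tilde{\mathbf y})-M^\top\mathbf f$ is $\langle f,h_j\rangle$, where
$$h_j=\Big(\mu_{\tilde y_j}-\sum_iM_{ij}\mu_{y_i}\Big)-\sum_iM_{ij}\big(\phi(x_i)-\mu_{y_i}\big).$$
The vectors $\phi(x_i)-\mu_{y_i}$ are centered and independent. Hence $\mathbb E\langle f,h_j\rangle\langle f,h_{j'}\rangle=\mathbb E\langle h_j,h_{j'}\rangle_k=E_M(q,v)_{jj'}$, and the Gaussian KL formula yields $J$. The part of $E_M$ that involves $q$ has the form $U^\top GU$, with $G$ the Gram matrix of $q$ on both designs and $U$ fixed. This proves the last claim. ∎

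**Proof of Lemma 3.2.** We have $\Pr(f\in\mathcal C)=\mathbb E\,\Pi_P(\mathcal C)$, so the first claim follows from the inequalities of Pinsker and Jensen. For the second, $\mathrm{KL}(\Pi_P\|\hat\Pi)$ dominates the divergence between the Gaussian marginals of $f(x)$. That divergence is at least $(\hat f(x)-f_P(x))^2/(2\hat s(x)^2)$. ∎

## B Supporting Proofs for Section 4

Put $K_0=L+\tau^2I$. Completing the square gives $E_M(\ell,\tau^2)=S+(M-A)^\top K_0(M-A)$. Therefore, with $\mathbf u\sim\mathcal N(0,K_0)$,
$$J(M,\Sigma;\ell,\tau^2)=\Gamma+\mathbb E\,\mathrm{KL}\big(\mathcal N(A^\top\mathbf u,\Sigma_0)\,\|\,\mathcal N(M^\top\mathbf u,\Sigma)\big).\tag{B.1}$$
We also use the second order Taylor bound
$$\log\det B_1\ge\log\det B_0+\operatorname{tr}B_0^{-1}(B_1-B_0)-\frac{\|B_1-B_0\|_F^2}{2b^2},\qquad B_0,B_1\succeq bI\succ0.\tag{B.2}$$

All our minimax lower bounds start from the next lemma. Write $\mathcal D=(\mathbf x,\mathbf y,\tilde{\mathbf y})$, $\mathbb I$ for mutual information, and $\operatorname{ent}$ for binary entropy.

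**Lemma B.1.** *Let $P=P_\theta$, where $\theta$ is random and independent of $f$ and the designs. Let $\delta=\Pr(P_\theta\notin\mathcal P)<1$. Then*
$$R^\star(\mathcal P)\ge\mathbb I(\theta;\tilde{\mathbf z}\mid f,\mathcal D)-\frac{\mathbb E\big\|\tilde{\tilde Q}-\mathbb E[\tilde{\tilde Q}\mid\tilde{\mathbf y}]\big\|_F^2}{4\sigma^4}-\operatorname{ent}(\delta)-\frac{\mathbb E\big[1\{P_\theta\notin\mathcal P\}\operatorname{tr}\tilde{\tilde Q}\big]}{2\sigma^2}.$$

*Proof.* Let $\Pi_0$ be the prior of $f$. Its regret is $\frac12\mathbb E\log\det(I+\tilde{\tilde Q}/\sigma^2)\le\mathbb E\operatorname{tr}\tilde{\tilde Q}/(2\sigma^2)$. Given a procedure $\hat\Pi$, put $\Pi'=(1-\delta)\hat\Pi+\delta\Pi_0$. Use $\Pi'\ge(1-\delta)\hat\Pi$ when $P_\theta\in\mathcal P$, and $\Pi'\ge\delta\Pi_0$ otherwise. This shows that $\mathbb E_\theta R(\Pi',P_\theta)$ exceeds $\sup_{\mathcal P}R(\hat\Pi,P)$ by at most the last two subtracted terms.

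The average regret is minimized by the conditional law of $f$ given $(\mathcal D,\tilde{\mathbf z})$. Since $f$ is independent of $(\theta,\mathcal D)$, the chain rule gives
$$\mathbb E_\theta R(\Pi',P_\theta)\ge\mathbb I(\theta;f\mid\mathcal D,\tilde{\mathbf z})=\mathbb I(\theta;\tilde{\mathbf z}\mid f,\mathcal D)-\mathbb I(\theta;\tilde{\mathbf z}\mid\mathcal D).$$
Given $(\theta,\mathcal D)$, we have $\tilde{\mathbf z}\sim\mathcal N(0,\tilde{\tilde Q}+\sigma^2I)$. So $\mathbb I(\theta;\tilde{\mathbf z}\mid\mathcal D)$ is at most the expected divergence from this law to $\mathcal N(0,\mathbb E[\tilde{\tilde Q}\mid\tilde{\mathbf y}]+\sigma^2I)$. Apply (B.2) with $b=\sigma^2$. ∎

**Proof of Theorem 4.1 Part 1.** By Lemma 3.1, $J(M,\Sigma;q,v)\le J(M,\Sigma;\ell,\tau^2)$. Since $E_A(\ell,\tau^2)=S$, the right side equals $\Gamma$ at $(A,\Sigma_0)$ and $\operatorname{tr}S/(2\sigma^2)$ at $(A,\sigma^2I)$. ∎

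**Proof of Theorem 4.1 Part 2.** Let $a(y)\in\mathbb R^N$ be the orthonormal coordinates of the projection of $\psi(y)$ onto the span of all design features. The kernel $a(y)^\top a(y')$ is $\preceq\ell$, and it equals $\ell$ on the designs.

*Prior for $P$.* Fix $t\in(0,1)$ and a subspace $\mathbb R^D\subset\mathcal X$. Let $\theta\in\mathbb R^{D\times N}$ have independent standard normal entries, and set
$$P_\theta(\cdot\mid y)=\mathcal N\big(\sqrt{t/D}\;\theta a(y),\ t\tau^2I_D/D\big).$$
Then $v=t\tau^2$ and $q(y,y')=t\,a(y)^\top(\theta^\top\theta/D)\,a(y')$. As $D\to\infty$, $\theta^\top\theta/D\to I$ in mean square. Hence $\delta\to0$, and all three subtracted terms in Lemma B.1 vanish, the last by Cauchy–Schwarz.

*Predictive distribution.* The $D$ coordinates are independent GP regressions with kernel $t\ell/D$ and noise variance $t\tau^2/D$. Given $\mathbf x$, the vector of $r$-th coordinates of the $\mu_{\tilde y_j}$ is Gaussian, with mean $A^\top(x_{ir})_{i\le n}$ and covariance $tS/D$. With $\zeta=D^{-1}\sum_{r\le D}w_r^2$, it follows that
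$$\tilde{\mathbf z}\mid f,\mathcal D\ \sim\ \mathcal N(A^\top\mathbf f,\ \sigma^2I+t\zeta S).\tag{B.3}$$
Conditioning also on $\theta$ reduces the covariance to $\sigma^2I$. Thus
$$\mathbb I(\theta;\tilde{\mathbf z}\mid f,\mathcal D)=\tfrac12\mathbb E\log\det(I+t\zeta S/\sigma^2).$$
Since $\zeta\to1$, Fatou's lemma gives $R^\star\ge\frac12\log\det(I+tS/\sigma^2)$. Let $t\uparrow1$ and combine with Part 1. ∎

**Proof of Theorem 4.1 Part 3 and of (4.1).** Let $X=a(y)+\tau e$, where $e$ is uniform on $\{\pm e_1,\dots,\pm e_D\}$ and these orthonormal vectors are orthogonal to every $a(y)$. This $P$ lies in $\mathcal P(\ell,\tau)$, with $v=\tau^2$ and with $q=\ell$ on the designs. The matrix $K$ is bounded, and it equals $K_0$ with probability tending to one as $D\to\infty$. By Lemma 3.1,
$$\sup_PR(\Pi_{M,\Sigma},P)\ge J(M,\Sigma;\ell,\tau^2)-\mathrm{KL}\big(\mathcal N(0,\tilde{\tilde L}+\sigma^2I)\,\|\,\mathcal N(0,M^\top K_0M+\Sigma)\big).\tag{B.4}$$

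The second term in (B.1) is the divergence between two joint laws of $(\mathbf u,\tilde{\mathbf z})$. Because $A^\top K_0A+\Sigma_0=\tilde{\tilde L}+\sigma^2I$, the term subtracted in (B.4) is the divergence between their marginals for $\tilde{\mathbf z}$. The right side of (B.4) is therefore $\Gamma$ plus the expected divergence between their conditionals for $\mathbf u$.

If $\Pi_{M,\Sigma}$ is minimax, these Gaussian conditionals agree. Comparing natural parameters gives
$$M\Sigma^{-1}=A\Sigma_0^{-1},\qquad M\Sigma^{-1}M^\top=A\Sigma_0^{-1}A^\top.$$
The two likelihoods are then proportional as functions of $\mathbf f$, so $\Pi_{M,\Sigma}=\Pi_{\rm TT}$. If $\Sigma=\sigma^2I$, eliminating $M$ gives $A\Sigma_0^{-1}S\Sigma_0^{-1}A^\top=0$. Since $S\succeq0$ commutes with $\Sigma_0$, this forces $AS=0$.

For (4.1), $S=\mathbf 1\mathbf 1^\top/(n+1)$. Put $b=m/(n+1)$, so that $\Gamma=\frac12\log(1+b)$ and $J(A,I;\ell,1)=b/2$. The divergence in (B.4) is $\frac12(z-\log(1+z))\le z^2/4$, where $z=b/(1+nb)\le1/n$. ∎

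**Proof of Theorem 4.1 Part 4.** Fix $\ell'\in\mathcal L$ and $t\in(0,1)$, and put $\ell_t=(1-t)\ell^\star+t\ell'$. Let $(A_t,\Sigma_t)$ be the TTGP matrices of $\ell_t$, and write $J_t(\cdot)=J(A_t,\Sigma_t;\cdot,\tau^2)$. By maximality, affinity and (B.1),
$$\Gamma(\ell^\star,\tau)\ge J_t(\ell_t)=(1-t)J_t(\ell^\star)+tJ_t(\ell')\ge(1-t)\Gamma(\ell^\star,\tau)+tJ_t(\ell').$$
Hence $J_t(\ell')\le\Gamma(\ell^\star,\tau)$. As $t\downarrow0$ the matrices converge to those of $\ell^\star$, and Lemma 3.1 gives the upper bound on $\mathcal P(\ell',\tau)$. Part 2, applied to $\ell^\star$, gives the lower bound. ∎

**Proof of Theorem 4.1 Part 5.** Equation (B.3) holds with $t=1$. By the chain rule, as in (A.1), the expected posterior divergence is at most $\mathbb E\,\mathrm{KL}(\mathcal N(0,\sigma^2I+\zeta S)\|\mathcal N(0,\Sigma_0))$. Each eigenvector of $S$ contributes $\frac12F(b(\zeta-1))$ for some $b\in[0,1]$, where $F(z)=z-\log(1+z)$. By convexity this is at most $\frac12F(\zeta-1)$. Finally,
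$$\mathbb EF(\zeta-1)=\log(D/2)-\operatorname{digamma}(D/2)\le2/D.\qquad∎$$

## C Supporting Proofs for Section 5

### C.1 Preliminaries

For a continuous $w>0$ on $\mathcal Y$, put $C_w=\int\psi(y)\otimes\psi(y)\,w(y)\,dy$ and $\gamma(w)=\frac12\log\det(I+C_w)$. The functional $\gamma$ is increasing and concave. By the theorem of Widom (1963), the number $\mathsf N_w(t)$ of eigenvalues of $C_w$ above $1/t$ satisfies $\mathsf N_w(t)\sim V_d(c_\ell t)^\alpha\int w^\alpha$ as $t\to\infty$. Dominated convergence then gives
$$\gamma(tw)=\frac12\int_0^\infty\frac{\mathsf N_w(t/z)}{1+z}\,dz\sim\kappa\,t^\alpha\int w^\alpha.\tag{C.1}$$

Write $|h|_b^2=\int|\omega|^{2b}|\hat h(\omega)|^2d\omega$ for functions on $\mathbb R^d$. The space $\mathcal H_\ell$ consists of the restrictions of Sobolev functions of order $s$, and
$$\|h\|_\ell^2\le c_\ell^{-1}\int(\omega_0^2+|\omega|^2)^s|\hat h(\omega)|^2d\omega.\tag{C.2}$$
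For fixed $\eta\in C_c^\infty(\mathbb R^d)$ and all $B\ge1$,
$$\Big\|\sum_{i\in\mathbb Z^d}\beta_i\,\eta(B\,\cdot-i)\Big\|_\ell^2\lesssim B^{2s-d}|\beta|^2.\tag{C.3}$$
Indeed, bounded overlap of the supports gives $|\cdot|_b^2\lesssim B^{2b-d}|\beta|^2$ for even integers $b\ge0$, and Hölder's inequality gives it for $b=s$.

We also recall that $\sum_ih_i\otimes h_i\preceq b\,\ell$ if and only if $\|\sum_i\beta_ih_i\|_\ell^2\le b|\beta|^2$ for all $\beta$.

**Lemma C.1.** *For fixed $\varepsilon\in(0,1)$, the event*
$$\Omega_\varepsilon=\big\{(1-\varepsilon)(I+nC_p)\preceq I+\Psi\Psi^\top\preceq(1+\varepsilon)(I+nC_p)\big\}$$
*fails with probability decaying faster than every power of $n$. Let $\Upsilon_t=(I+t\Psi\Psi^\top)^{-1}$ for $t\in(0,1]$. On $\Omega_\varepsilon$ we have $\Upsilon_t\preceq(1-\varepsilon)^{-1}(I+tnC_p)^{-1}$. Uniformly in $t$, $\mathbb E\Upsilon_t\preceq(1+o(1))(I+tnC_p)^{-1}$.*

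*Proof.* Fix $\vartheta\in(\alpha,1)$. Sobolev embedding and interpolation on $\mathcal Y$ give $\|h\|_\infty\lesssim\|h\|_\ell^\vartheta\|h\|_{L^2(p)}^{1-\vartheta}$. So $\bar\psi_i=(I+nC_p)^{-1/2}\psi(y_i)$ satisfies
$$\|\bar\psi_i\|_\ell^2=\sup_h\frac{h(y_i)^2}{\|h\|_\ell^2+n\|h\|_{L^2(p)}^2}\le b,\qquad b=O(n^{\vartheta-1}).$$
The operators $Z_i=\bar\psi_i\otimes\bar\psi_i-\mathbb E[\bar\psi_i\otimes\bar\psi_i]$ are independent, centered and self-adjoint. They satisfy $\|Z_i\|\le b$ and $\sum_i\mathbb EZ_i^2\preceq V:=b\,nC_p(I+nC_p)^{-1}$. For $\varepsilon\ge\|V\|^{1/2}+b/3$, the intrinsic Bernstein inequality (Tropp, 2015, Theorem 7.7.1; see Minsker, 2017, for Hilbert spaces) states that
$$\Pr\Big(\Big\|\sum_iZ_i\Big\|>\varepsilon\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{\varepsilon^2/2}{\|V\|+b\varepsilon/3}\Big).$$
Here $\|V\|\le b$ and $\operatorname{tr}V/\|V\|=O(n)$, which proves the first claim.

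The second claim follows from $I+t\Psi\Psi^\top=(1-t)I+t(I+\Psi\Psi^\top)$. For the third, use $\Upsilon_t\preceq I\preceq(1+n\|C_p\|)(I+tnC_p)^{-1}$ off $\Omega_\varepsilon$, and then let $\varepsilon\downarrow0$. ∎

The next lemma is a variant of the entropic van Trees inequality of Efroimovich (1979).

**Lemma C.2.** *Let $\theta$ have a compactly supported density with Lipschitz square root. Let $\mathcal D$ have a density, relative to a finite measure, that is smooth in $\theta$, bounded above and away from zero, and has bounded derivative on this support. Suppose that the Fisher information of the prior plus the average Fisher information of $\mathcal D$ is $\preceq F$. For a fixed matrix $U$ and an independent standard normal vector $\xi$,*
$$\mathbb I(\theta;U\theta+\sigma\xi\mid\mathcal D)\ge\tfrac12\log\det(I+\sigma^{-2}UF^{-1}U^\top).$$

*Proof.* Let $V_t$ be the mean squared error matrix of $\mathbb E[\theta\mid\mathcal D,\sqrt t\,U\theta+\xi]$. The matrix van Trees inequality (Gill and Levit, 1995) gives $V_t\succeq(F+tU^\top U)^{-1}$. By the identity of Guo et al. (2005), the information equals $\frac12\int_0^{1/\sigma^2}\operatorname{tr}(UV_tU^\top)\,dt$. Insert the lower bound and integrate. ∎

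### C.2 Proof of Theorem 5.1

Put $T=n+m/\sigma^2$ and $u=m/(\sigma^2T)$. By passing to subsequences, we may assume that $u\to u_0\in[0,1]$. Define
$$G_u(y,\omega)=\frac1u\log\Big(1+\frac{u\,\tilde p(y)}{(1-u)p(y)+|\omega|^{2s}}\Big),$$
extended by continuity to $u=0$. We have $\int_{\mathbb R^d}\log(1+b|\omega|^{-2s})\,d\omega=\pi V_d\,b^\alpha/\sin\pi\alpha$. Together with dominated convergence, this gives
$$\Lambda=\tfrac12u(c_\ell T)^\alpha\iint G_u\ \sim\ \tfrac12u(c_\ell T)^\alpha\iint G_{u_0}\ \asymp\ uT^\alpha.\tag{C.4}$$

**Proof of Part 1, upper bound.** We have $S=\tilde\Psi^\top\Upsilon_1\tilde\Psi$. Apply Jensen's inequality first in $\tilde\Psi\tilde\Psi^\top$ and then in $\Upsilon_1$, and use Lemma C.1:
$$\mathbb E\Gamma\le\tfrac12\log\det\big(I+uT\,C_{\tilde p}^{1/2}\,\mathbb E[\Upsilon_1]\,C_{\tilde p}^{1/2}\big)\le(1+o(1))\big[\gamma(np+uT\tilde p)-\gamma(np)\big].$$
If $u_0>0$, the bracket is $\Lambda+o(T^\alpha)$ by (C.1) and monotonicity.

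If $u_0=0$, fix $b>0$ so small that $p-b\tilde p>0$. By concavity, the bracket is at most
$$\frac{uT}{nb}\big[\gamma(np)-\gamma(n(p-b\tilde p))\big]\sim\kappa\,uTn^{\alpha-1}\int\frac{p^\alpha-(p-b\tilde p)^\alpha}{b}.$$
Let $b\downarrow0$, and note that $\Lambda\sim\alpha\kappa\,uTn^{\alpha-1}\int\tilde p\,p^{\alpha-1}$.

In both cases $\mathbb E\Gamma\le(1+o(1))\Lambda$, and Theorem 4.1(1) applies. ∎

**Proof of Part 1, lower bound.** We imitate the Gaussian prior of Appendix B by distributions on finitely many points. Fix $\varepsilon\in(0,1/2)$ and $s'\in(d/2,s)$. Then fix a large $H$, and let $n\to\infty$.

*Local basis.* Choose $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\int\chi^2\ge1-\varepsilon$. Mollifying the indicator of the unit cube at a small scale gives $\eta\in C_c^\infty$ with $\eta\ge0$, $\sum_{i\in\mathbb Z^d}\eta(\cdot-i)=1$, and $\eta=1$ on the support of $\chi$. Put
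$$B=\lfloor(c_\ell T)^{1/(2s)}/H\rfloor,\qquad \mathcal A=\{a\in\mathbb Z^d:\varepsilon H\le|a|\le H/\varepsilon\}.$$
The functions $e_a(y)=\cos(2\pi a\cdot y)+\sin(2\pi a\cdot y)$ are orthonormal on the unit cube. For cells $i\in\{0,\dots,B-1\}^d$ and $a\in\mathcal A$, define
$$\varphi_{ia}(y)=B^{d/2}\chi(By-i)\,e_a(By),\qquad \nu_a=(1-\varepsilon)\,T^{-1}|a/H|^{-2s}.$$

Let $h=\sum\beta_{ia}\varphi_{ia}$. Different cells have disjoint supports, so $|h|_0\le|\beta|$. Fix an even integer $b\ge s$, so that $|h|_b=\|(\Delta/4\pi^2)^{b/2}h\|_2$. In the Leibniz expansion, every term that differentiates $\chi$ loses at least one factor $|a|\ge\varepsilon H$. Hence
$$|h|_b^2\le\big(1+O_\varepsilon(1/H)\big)\sum|Ba|^{2b}|\beta_{ia}|^2.$$
A linear map between weighted $L^2$ spaces, bounded for two pairs of weights, is bounded for their geometric interpolants with the interpolated constant (Stein and Weiss, 1958). So the same inequality holds with $s$ in place of $b$. Now $|Ba|^{2s}\nu_a\le(1-\varepsilon)c_\ell$ and $\nu_a=O_\varepsilon(1/T)$. By (C.2), for large $H$ and $n$,
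$$\sum_{i,a}\nu_a\,\varphi_{ia}\otimes\varphi_{ia}\preceq(1+\varepsilon/4)(1-\varepsilon)\,\ell.\tag{C.5}$$

*Prior for the coefficients.* On $\mathbb R^{\mathcal A}$ consider the norm
$$\|\beta\|_*=\sup_y\Big|\sum_a|a/H|^{-s}\beta_ae_a(y)\Big|=O_\varepsilon(H^{d/2})\,|\beta|.$$
Under the standard Gaussian law, $\mathbb E\|\beta\|_*=O_\varepsilon(H^{d/2}\sqrt{\log H})$. To see this, apply the Gaussian maximal inequality on a grid of mesh $H^{-1-d}$, and use the gradient bound $O_\varepsilon(H^{1+d/2})|\beta|$ between grid points.

Let $\rho$ be the density proportional to $\mathcal N(\beta;0,I)\,(1-H^{-s'}\|\beta\|_*)_+^2$. Its normalizer $Z$ tends to one as $H\to\infty$. Its second moment matrix is $\preceq I/Z$. By the product rule, its Fisher information $4\int(\partial\sqrt\rho)^2$ in any unit direction is at most $Z^{-1}(1+O_\varepsilon(H^{d/2-s'}))^2$. For large $H$, both matrices are therefore $\preceq(1+\varepsilon/8)I$.

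*Prior for $P$.* Put $D=\lfloor\varepsilon^2T/(4B^dH^{2s'})\rfloor$, which has order $T^{1-\alpha}$. For each cell $i$ and each $r\le D$, draw $\theta_{ir}\sim\rho$ independently, and set
$$h_{ir}=\sum_a\sqrt{\nu_a}\,\theta_{ira}\varphi_{ia},\qquad \bar h_i=D^{-1}\sum_rh_{ir}.$$
Set $h_{ir}=\bar h_i=0$ for the remaining $i\in\{-1,\dots,B\}^d$. Choose distinct points $x_{ir}\in\mathcal X$ for all these indices, and define
$$P_\theta(x_{ir}\mid y)=\frac{\eta(By-i)}D+\frac{h_{ir}(y)-\bar h_i(y)}{\sqrt D}.$$
Since $\|h_{ir}\|_\infty\le(B^d/T)^{1/2}H^{s'}$, the second term is at most $\varepsilon/D$ in absolute value. It vanishes unless the first term equals $1/D$, and it sums to zero over $r$. So $P_\theta$ is a conditional distribution.

For each $n$, moving the points apart makes their Gram matrix $K_*$ tend to $I$. The information and fluctuation bounds below are continuous in $K_*$. The kernel $q$ is $\preceq\|K_*\|$ times its value at $K_*=I$, and membership below holds with a margin. We may therefore compute with $K_*=I$.

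*Membership.* With $\hat V_i$ the centered empirical covariance of $\theta_{i1},\dots,\theta_{iD}$,
$$q(y,y')=\frac1D\sum_i\eta(By-i)\eta(By'-i)+\sum_{i,a,a'}\sqrt{\nu_a\nu_{a'}}\,(\hat V_i)_{aa'}\,\varphi_{ia}(y)\varphi_{ia'}(y').$$
By (C.3), the first term is $\preceq b_0\ell$ with $b_0=O_\varepsilon(B^{2s-d}/D)=O_\varepsilon(H^{2s'-2s})$. Take $H$ large enough that $b_0\le\varepsilon/4$.

If every $\hat V_i\preceq(1+\varepsilon/4)I$, then (C.5) bounds the second term by $(1-\varepsilon/2)\ell$, and so $q\preceq(1-\varepsilon/4)\ell$. The $\theta_{ir}$ are bounded vectors of fixed dimension. By Hoeffding's inequality, this event fails with probability $O(B^de^{-cD})$ for some $c>0$. Since $\operatorname{tr}\tilde{\tilde Q}\le m$, the last two terms in Lemma B.1 decay faster than every power of $T$. In particular they are $o(uB^d)$.

*Fluctuation of $q$.* Each entry of $\hat V_i$ has variance $O(1/D)$. So $q(y,y')$ has variance $O(B^{2d}/(T^2D))$ when $y$ and $y'$ share a cell, and variance zero otherwise. The expected number of such pairs in $\tilde{\mathbf y}$ is $O(m+m^2B^{-d})$. The Frobenius term in Lemma B.1 is thus $O(uB^d/D)=o(uB^d)$.

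*Information.* Let $p_i$ be the maximum of $p$ on cell $i$, and let $\tilde p_i$ be the minimum of $\tilde p$ there. Write $h^\beta$ for $h$ evaluated at coefficients $\beta$. The Fisher information of $\mathcal D$ in direction $\beta$ is
$$n\int\sum_{i,r}\frac{(h^\beta_{ir}-\bar h^\beta_i)^2}{D\,P_\theta(x_{ir}\mid y)}\,p\,dy\le\frac n{1-\varepsilon}\sum_{i,r,a}p_i\nu_a\beta_{ira}^2.$$
Thus Lemma C.2 applies with the diagonal matrix $F$ whose entries are $(1+np_i\nu_a)/(1-\varepsilon)$.

Condition on $(f,\tilde{\mathbf y})$, and let $\bar f_i$ be the average of $f(x_{ir})$ over $r$. Then $g(\tilde{\mathbf y})$ equals a known vector plus $U\theta$, where
$$U_{j,ira}=D^{-1/2}\big(f(x_{ir})-\bar f_i\big)\sqrt{\nu_a}\,\varphi_{ia}(\tilde y_j).$$
Define
$$\zeta_i=\frac1D\sum_r\big(f(x_{ir})-\bar f_i\big)^2,\qquad \varsigma_{ia}=\frac{(1-\varepsilon)\nu_a}{1+np_i\nu_a},\qquad Z_i=\sigma^{-2}\sum_j\mathbf b_i(\tilde y_j)\mathbf b_i(\tilde y_j)^\top,$$
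where $\mathbf b_i=(\sqrt{\varsigma_{ia}}\,\varphi_{ia})_{a\in\mathcal A}$. The matrix $UF^{-1}U^\top$ is block diagonal over cells. By concavity and independence,
$$\mathbb I(\theta;\tilde{\mathbf z}\mid f,\mathcal D)\ge\tfrac12\sum_i\mathbb E\log\det(I+\zeta_iZ_i)\ge\tfrac12\sum_i\mathbb E[\min(\zeta_i,1)]\;\mathbb E\log\det(I+Z_i).$$

Here $D\zeta_i$ is chi-squared with $D-1$ degrees of freedom, so $\mathbb E\min(\zeta_i,1)\to1$. Also $|\mathbf b_i|^2=O(B^d/T)$, and $\mathbf b_i$ is supported on a set of probability $O(B^{-d})$. Hence $\mathbb E\|Z_i-\mathbb EZ_i\|_F^2=O(mB^d/T^2)=o(u)$ uniformly in $i$. By (B.2),
$$\mathbb E\log\det(I+Z_i)\ge\log\det(I+\mathbb EZ_i)-o(u).$$

Let $W=(\int\chi^2e_ae_{a'})_{a,a'}$, so that $0\preceq W\preceq I$, and let $\Xi_i=\operatorname{diag}(uT\tilde p_i\varsigma_{ia})$. Then $\mathbb EZ_i\succeq\Xi_i^{1/2}W\Xi_i^{1/2}$. The inequality of Hansen (1980), for the operator monotone function $\log(1+z)$ and the contraction $W^{1/2}$, states that
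$$\log(I+W^{1/2}\Xi_iW^{1/2})\succeq W^{1/2}\log(I+\Xi_i)W^{1/2}.$$
Take traces. The entries of $\Xi_i$ are even in $a$, and $W_{aa}+W_{-a,-a}=2\int\chi^2\ge2(1-\varepsilon)$. Therefore
$$\log\det(I+\mathbb EZ_i)\ge(1-\varepsilon)\sum_a\log(1+uT\tilde p_i\varsigma_{ia})\ge(1-\varepsilon)^3\sum_a\log\Big(1+\frac{u\tilde p_i}{(1-u)p_i+|a/H|^{2s}}\Big).$$

*Limits.* Sum over cells and use $B^d\sim(c_\ell T)^\alpha H^{-d}$. Lemma B.1 gives
$$\liminf_n\frac{R^\star(\mathcal P)}{u(c_\ell T)^\alpha}\ge\frac{(1-\varepsilon)^3}{2H^d}\sum_{a\in\mathcal A}\int G_{u_0}(y,a/H)\,dy.$$
Let $H\to\infty$ and then $\varepsilon\downarrow0$. The right side tends to $\frac12\iint G_{u_0}$, which matches (C.4). ∎

**Proof of Part 2.** We have $C_{\tilde p}\asymp C_p$ in the operator order. By Lemma C.1 and (C.1), whenever $t\le1$ and $tn\to\infty$,
$$\mathbb E\operatorname{tr}\big(t\,\tilde\Psi^\top\Upsilon_t\tilde\Psi\big)\lesssim mt\operatorname{tr}\big(C_p(I+tnC_p)^{-1}\big)\le\frac{2m}n\,\gamma(tnp)\lesssim\frac mn(tn)^\alpha.\tag{C.6}$$
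Taking $t=1$ and applying Theorem 4.1(1) gives the upper bound.

For the lower bound, let $X$ be independent of $Y$ and uniform on many widely separated points. With $n$ and $m$ fixed, let their number and separation grow. The constant kernel $q$ tends to zero, so $P\in\mathcal P$ eventually, because $1\in\mathcal H_\ell$. Also $v\to1$, and $K\to I$ boundedly in probability. Let $z_j$ be the eigenvalues of $A^\top A/\sigma^2$. By Lemma 3.1, the regret tends to
$$\tfrac12\,\mathbb E\sum_j\Big[z_j-\log(1+z_j)+\frac{z_j}{1+z_j}\Big]\ge\frac{\mathbb E\operatorname{tr}A^\top A}{4\sigma^2},$$
where we used $\log(1+z)\le\frac12\big(z+z/(1+z)\big)$.

Let $(t_i,h_i)$ be the eigenpairs of $\Psi\Psi^\top$. Since $A=\Psi^\top\Upsilon_1\tilde\Psi$,
$$\mathbb E[\operatorname{tr}A^\top A\mid\mathbf y]=m\sum_i\frac{t_i}{(1+t_i)^2}\langle h_i,C_{\tilde p}h_i\rangle_\ell.$$
On $\Omega_{1/2}$, every $t_i\ge2$ satisfies $n\langle h_i,C_ph_i\rangle_\ell\ge\frac23(1+t_i)-1\ge\frac13(1+t_i)$, so its term is $\gtrsim m/n$. On the same event, the number of such $t_i$ is at least the number of eigenvalues of $nC_p$ above $5$, which has order $n^\alpha$. This proves the lower bound.

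Using another fixed $n\lambda$ amounts to forming $A$ from a constant multiple of $\ell$. This changes the upper bound by at most a constant factor, and the proof of the lower bound applies unchanged. ∎

### C.3 Proof of Theorem 5.2

*Upper bound.* Let $t=n^{-\alpha/(1+\alpha)}$, and form $A$, $S$ and $\Sigma_0$ from $t\ell$. Then $S=t\tilde\Psi^\top\Upsilon_t\tilde\Psi$, $\tilde\Psi-\Psi A=\Upsilon_t\tilde\Psi$, and $A^\top A\preceq E_A(t\ell,1)=S$. Since $\Sigma_0\succeq\sigma^2I$ and $v\le1$,
$$2\sigma^2J(A,\Sigma_0;q,v)\le\operatorname{tr}S+\operatorname{tr}E_A(q,v)\le2\operatorname{tr}S+\|C_{X|Y}\Upsilon_t\tilde\Psi\|_{\rm HS}^2.$$
By $\Upsilon_t^2\preceq\Upsilon_t$ and Lemma C.1, the last term has expectation at most
$$mr_0^2\,\mathbb E\|\Upsilon_tC_{\tilde p}\Upsilon_t\|\le mr_0^2\,\mathbb E\|C_{\tilde p}^{1/2}\Upsilon_tC_{\tilde p}^{1/2}\|\lesssim\frac m{tn}.$$
Since $tn=n^{1/(1+\alpha)}$, both this bound and (C.6) are $O(mn^{-1/(1+\alpha)})$.

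*Lower bound.* Choose $x_\pm$ with $\phi_\Delta:=\phi(x_+)-\phi(x_-)\ne0$. This vector is orthogonal to $\bar\phi=\frac12(\phi(x_+)+\phi(x_-))$. Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$, and a constant $c_0\in(0,1/4)$. Put
$$B=\big\lceil\max\{n^{1/(2s+d)},m^{1/(2s)}\}\big\rceil,\qquad \varrho=c_0B^{-s}.$$
Draw independent $\theta_i$, one for each of the $B^d$ cells, with density $\cos^2(\pi\theta/2)$ on $[-1,1]$. Set
$$P_\theta(x_\pm\mid y)=\tfrac12\pm h(y),\qquad h=\varrho\sum_i\theta_i\,\chi(B\,\cdot-i).$$
Then $\mu_y=\bar\phi+h(y)\phi_\Delta$. By (C.3),
$$\|C_{X|Y}\|_{\rm HS}^2\le\|1\|_\ell^2+4\|h\|_\ell^2=\|1\|_\ell^2+O(c_0^2),$$
so every $P_\theta$ lies in $\mathcal P_{\rm HS}$ when $c_0$ is small.

The total Fisher information is $\preceq(\pi^2+O(n\varrho^2B^{-d}))I$, which is bounded. Apply Lemma C.2 given $(f,\tilde{\mathbf y})$, with $U_{ji}=\langle f,\phi_\Delta\rangle\,\varrho\,\chi(B\tilde y_j-i)$. We have $\det(I+Z)\ge1+\operatorname{tr}Z$ for $Z\succeq0$, and $\log(1+z)\ge z-z^2/2$ for $z\ge0$. Hence
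$$\mathbb I(\theta;\tilde{\mathbf z}\mid f,\mathcal D)\ge c_1m\varrho^2-c_2(m\varrho^2)^2,$$
where $c_1,c_2>0$ do not depend on $c_0$.

Since $q=\|\bar\phi\|_k^2+\|\phi_\Delta\|_k^2\,h\otimes h$ and $|h|\le\varrho$, the Frobenius term in Lemma B.1 is $O((m\varrho^2)^2)$. Finally $m\varrho^2\le c_0^2$, so for small $c_0$,
$$R^\star(\mathcal P_{\rm HS})\ge\tfrac12c_1m\varrho^2\asymp\min\{1,mn^{-1/(1+\alpha)}\}.\qquad∎$$

## D Supporting Proofs for Section 7

**Proof of Corollary 7.1.** The procedure $\bar\Pi$ is the posterior under the mixture likelihood $\sum_b\pi_b\,\mathcal N(\tilde{\mathbf z};A_b^\top\mathbf f,\Sigma_{0,b})$. As in (A.1), its regret is at most the expected divergence from the true likelihood to this mixture. The mixture dominates $\pi_b$ times its $b$-th component. The divergence is therefore at most $\log(1/\pi_b)+J(A_b,\Sigma_{0,b};q,v)$, and Theorem 4.1(1) completes the proof. ∎

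**Proof of Corollary 7.2.** For $m=o(n)$, we have $\Lambda\sim\alpha\kappa\sigma^{-2}mn^{\alpha-1}\int\tilde p\,p^{\alpha-1}$. By Hölder's inequality and $\int p=1$,
$$\int\tilde p^{\frac1{2-\alpha}}=\int\big(\tilde p\,p^{\alpha-1}\big)^{\frac1{2-\alpha}}\,p^{\frac{1-\alpha}{2-\alpha}}\le\Big(\int\tilde p\,p^{\alpha-1}\Big)^{\frac1{2-\alpha}},$$
with equality exactly when $p\propto\tilde p^{1/(2-\alpha)}$. ∎
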